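# Minimax-Optimal Threshold Personalized Multi-party Differential Privacy via Covered Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold personalized multi-party differential privacy (TPMDP), each of $n$ parties has its own budget $(\epsilon_j,\delta_j)$, which must hold against any $t$ colluding semi-honest parties. Liu et al. introduced the model and found the best allocation of independent Gaussian noise in $O(n)$ time. We replace optimality among Gaussian mechanisms by optimality among all protocols. For sums of $d$-dimensional vectors, we determine the smallest worst-case mean squared error under statistical TPMDP, up to absolute constants. The result holds for every threshold, dimension, set of receivers and list of sensitivities, and for all budgets with $\epsilon_j\le1$ and $\delta_j\le\min\{1/2,(\epsilon_j/d)^2\}$. The optimal order is attained by a new mechanism that uses one secure sum and whose parameters are also found in $O(n)$ time. It can beat the optimal Gaussian mechanism by a factor of order $\ln(1/\delta)$, even with identical budgets and in high dimension. The matching lower bound allows interaction and bias.

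**Index terms:** differential privacy, secure summation, personalized budgets, collusion, minimax error.

## I. Introduction

Many collaborative computations add up vectors held by different parties, such as counts, gradients, or coefficients of a loss function. The parties may want different levels of privacy, and some may pool what they see. The TPMDP model of Liu et al. [1] captures both features.

In the mechanism of [1], each party adds independent Gaussian noise inside a secure computation. The main theorem there [1, Thm. 3] minimizes the total variance in $O(n)$ steps. It does not address whether a different protocol can be more accurate.

We answer this question for sum queries. We define an explicit quantity $R_*$, computable in $O(n)$ time, and prove that **the minimax mean squared error under statistical TPMDP is $\Theta(R_*^2)$**. The hidden constants depend on no parameter. For example, with identical budgets, unit sensitivities and at least two receivers,

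$$
R_*^2=\min\left\{n^2,\ \frac{nd}{(n-t)\epsilon^2}\cdot\min\Big\{\max\{1,(n-t)\epsilon\},\ d,\ 1+\ln\tfrac1\delta\Big\}\right\}. \tag{1}
$$

The last entry of the inner minimum is the rate of [1]. The entry $d$ comes from Laplace noise. The first entry needs a new mechanism, which we call *covered sampling*. A party contributes a randomized copy of its vector with probability of order $\epsilon_j$. Both the copy and the fact that it was sent are hidden by a jointly generated Gaussian vector whose variance is exponentially distributed. One such vector serves all parties whose scale lies below its own, whichever parties turn out to be honest.

For the lower bound, we divide the parties into honest blocks according to their budgets. Inside each block we tie together the inputs of suitably sized groups. These two choices recover every term of $R_*$, including $\ln(1/\delta_j)$, with no loss from the number of distinct budgets.

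Our optimality is up to constants, whereas that of [1] is exact within its family. For $d>1$ we treat sums, whereas [1] allows any query for which a secure protocol is available. For $d=1$ our upper bound has the same generality as theirs.

## II. Preliminaries

### A. Protocols and Views

The parties use private channels and independent private coins, with no trusted setup. A protocol has any finite number of rounds. The view $V_A(x)$ of a coalition $A$ consists of its members' inputs, coins and messages. As with the Gaussian noise in [1], we work with real numbers and do not treat finite precision.

We write $|\cdot|$ for the Euclidean norm. For a random vector $U$, put $\|U\|=(\mathbb E|U|^2)^{1/2}$ and $\mathrm{sd}(U)=\|U-\mathbb EU\|$. For numbers $z_j$ indexed by parties, put $z(S)=\sum_{j\in S}z_j$.

### B. Differential Privacy and Noise Distributions

Write $P\approx_{\epsilon,\delta}Q$ if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for all events $S$. This relation is preserved by post-processing and by mixing. We use three standard facts; see [2] for the first two.

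- **Group privacy.** A chain of relations $\approx_{\epsilon_i,\delta_i}$ gives $\approx_{\epsilon,\delta}$ between its ends, with $\epsilon=\sum\epsilon_i$ and $\delta=e^\epsilon\sum\delta_i$.
- **Additive noise.** Independent Laplace coordinates of scale $\tau$ hide a shift of length $\Delta$ with parameters $(\sqrt d\,\Delta/\tau,0)$. For $\epsilon\le1$, noise $\mathcal N(0,\sigma^2I)$ hides it with parameters $(\epsilon,\delta)$ if $\sigma^2>2\ln(1.25/\delta)\Delta^2/\epsilon^2$.
- **Divisibility.** A sum of $h$ independent $\mathrm{Gamma}(1/h,s)$ variables, where $s$ is the scale, is exponential with mean $s$. The difference of two independent such exponentials is Laplace with scale $s$.

## III. Problem Formulation

### A. Queries and Privacy Model

A *sum query* is $F(x)=\sum_jf_j(x_j)\in\mathbb R^d$. Its $j$-th partial $\ell_2$-sensitivity $\Delta_j>0$ is the diameter of the range of $f_j$. A nonempty set $U^+$ of *active* parties receives the answer. Throughout,

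$$
1\le t\le n-1,\qquad 0<\epsilon_j\le1,\qquad 0\le\delta_j<1 .
$$

**Definition 1 (statistical TPMDP, after [1]).** A protocol satisfies TPMDP with simulation error $\gamma$ if every coalition $A$ with $|A|\le t$ has a *refined view* $RV_A(x)$ with two properties.

1. A fixed randomized map of $RV_A(x)$ is within total variation distance $\gamma$ of $V_A(x)$, for every $x$.
2. If $x,x'$ differ only at a party $j\notin A$, then $RV_A(x)\approx_{\epsilon_j,\delta_j}RV_A(x')$.

In [1], $\gamma$ is negligible and the map is efficient. Our mechanism has an efficient simulator and attains any $\gamma>0$. Our lower bound needs only that $\gamma$ be small.

The *error* of a protocol is $\sup_x\max_{i\in U^+}\mathbb E|Y_i-F(x)|^2$, where $Y_i$ is the output of party $i$.

### B. The Critical Scale

Put

$$
h=n-t,\qquad \kappa=\frac nh,\qquad M_j=\frac{\Delta_j}{\epsilon_j},\qquad \Lambda_j=\min\Big\{d,\ 1+\ln\frac1{\delta_j}\Big\},
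$$

with $\Lambda_j=d$ when $\delta_j=0$. For a scale $R>0$, let $\tau=R/\sqrt{\kappa d}$ and classify the parties as follows.

| Class | Condition | $q_j$ |
|---|---|---|
| relaxed | $\Lambda_jM_j^2\le\tau^2$ | not used |
| moderate | $M_j^2\le\tau^2<\Lambda_jM_j^2$ | $\epsilon_j/d$ |
| strict | $\tau^2<M_j^2$ | $\epsilon_j^2/d$ |

If there is only one active party, it counts as relaxed at every scale, since nobody else receives the answer.

**Definition 2 (critical scale).** Let $\phi_j(R)=0$ for relaxed parties, and otherwise let

$$
\phi_j(R)=\min\Big\{\frac{\Delta_j}R,\ \frac{\Delta_j^2}{q_jR^2}\Big\}.
$$

Set $\Phi(R)=\sum_j\phi_j(R)$ and $R_*=\min\{R>0:\Phi(R)\le1\}$.

The minimum exists because $\Phi$ is nonincreasing and right-continuous, tends to infinity as $R\to0$, and vanishes for large $R$. The two terms of $\phi_j$ measure the bias from omitting party $j$ and the variance from including it.

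## IV. The Covered Sampling Mechanism

### A. Description of the Algorithm

Fix a public point $o_i$ in the range of $f_i$, and put $y_i=(f_i(x_i)-o_i)/\Delta_i$. Then $|y_i|\le1$.

Let $\psi$ be the standard Gaussian density on $\mathbb R^d$. For $|y|\le1$, let $W(y)$ have density

$$
\big(1+|y|\,\mathrm{sgn}\langle w,y\rangle\big)\,\psi(w).
$$

To sample it, draw a standard Gaussian $w$ and, if $\langle w,y\rangle<0$, negate it with probability $|y|$. The density is at most $2\psi$, and

$$
\mathbb EW(y)=\sqrt{2/\pi}\;y,\qquad \mathbb E|W(y)|^2=d. \tag{2}
$$

A *cover of size $s$* is a vector $\sqrt B\,Z$, where $B$ is exponential with mean $s$ and $Z\sim\mathcal N(0,I)$ is independent of $B$.

> **Algorithm 1: Covered sampling at scale $R$, for party $i$.** All draws are independent.
>
> 1. Form the noise share $N_i=G_i+L_i+\sqrt{B_i}\,Z_i$, where
>    - $G_i\sim\mathcal N(0,(2\tau^2/h)I)$;
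>    - each coordinate of $L_i$ is a difference of two $\mathrm{Gamma}(1/h,\tau)$ variables;
>    - $B_i\sim\mathrm{Gamma}(1/h,81\tau^2)$ and $Z_i\sim\mathcal N(0,I)$.
> 2. Form the data term $D_i$.
>    - If $i$ is relaxed, set $D_i=\Delta_iy_i$.
>    - Otherwise, if $\Delta_i\ge q_iR$, party $i$ is *silent* and sets $D_i=0$.
>    - Otherwise $i$ is a *sampler*. Let $a_i=7\sqrt{\pi/2}\,M_i$. Set $D_i=a_iW(y_i)$ with probability $\epsilon_i/7$, and $D_i=0$ otherwise. In either event, a strict sampler then adds its own cover of size $a_i^2$ to $D_i$.
> 3. Submit $X_i=o_i+D_i+N_i$ to a secure sum, which gives $Y=\sum_iX_i$ to the active parties.

### B. Privacy and Error Analysis

The samplers are protected by the following lemma, whose constants do not depend on the dimension.

**Lemma 1.** Let $0<\epsilon\le1$. Let $D(y)$ equal $aW(y)$ with probability $\epsilon/7$ and $0$ otherwise. Let $C$ be an independent cover of size at least $a^2$. Then $D(y)+C\approx_{\epsilon,0}D(y')+C$ for all $|y|,|y'|\le1$.

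**Theorem 1.** For every sum query and every $R>0$, Algorithm 1 satisfies statistical TPMDP, with arbitrarily small simulation error. Its error is at most

$$
R^2\big(85+88\,\Phi(R)+\Phi(R)^2\big).
$$

Both statements are proved in Appendix A.

### C. Parameter Selection and Optimality

**Theorem 2 (main theorem).** There is an absolute constant $c>0$ such that the following hold for all $n$, $t$, $d$, $U^+$, sensitivities and budgets as in Section III.

1. **Upper bound.** $R_*$ can be computed with $O(n)$ operations on real numbers. For every sum query with partial sensitivities $\Delta_j$, Algorithm 1 at scale $R_*$ has error at most $174R_*^2$.
2. **Lower bound.** Suppose $\delta_j\le\min\{1/2,(\epsilon_j/d)^2\}$ for all $j$. Let $F(x)=\sum_j\Delta_jx_j$, where $x_j\in\mathbb R^d$ and $|x_j|\le1/2$. Every protocol that satisfies TPMDP with sufficiently small simulation error has error at least $cR_*^2$.

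The proof is in Appendices B and C. For $d=1$ the lower bound uses only the inputs $\pm1/2$, so it also applies to counts and weighted counts.

**Corollary 1.** If all parties have the same budget, $\Delta_j=1$ and $|U^+|\ge2$, then $R_*^2$ is given by (1).

*Proof.* The inequality $\Phi(R)\le1$ holds exactly when one of the following does:

$$
R\ge n,\qquad R^2\ge\frac{\kappa d\Lambda}{\epsilon^2},\qquad R^2\ge\max\Big\{\frac{\kappa d}{\epsilon^2},\frac{nd}\epsilon\Big\}.
$$

The remaining possibility, that all parties are strict samplers, would need $nd/\epsilon^2\le R^2<\kappa d/\epsilon^2$. This is impossible because $\kappa\le n$. Finally, $nd/\epsilon=(\kappa d/\epsilon^2)\,h\epsilon$. ∎

**Remark (general scalar queries).** For $d=1$ there are no moderate parties, and the upper bound extends to any $F$ for which the secure protocol assumed in [1] exists. Evaluate $F$ with the silent parties' inputs replaced by defaults, and add the shares $N_i$. Each remaining strict party adds Laplace noise of scale $M_j$ instead of sampling. The bias is at most the sum of $\Delta_j$ over silent parties, and each extra variance is $2\Delta_j^2/q_j$. Hence the bound of Theorem 1 still holds.

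**Comparison with the Gaussian optimum.** Let $\sigma_{(1)}^2\ge\sigma_{(2)}^2\ge\cdots$ be the Gaussian variances that the individual budgets require [3], and let $m=\lfloor\kappa\rfloor$. When all parties are active, the optimum of [1] has error

$$
d\Big(\sum_{i\le m}\sigma_{(i)}^2+(\kappa-m)\,\sigma_{(m+1)}^2\Big). \tag{3}
$$

Under the hypothesis of Theorem 2(2), our error is at most a constant times (3). The next section shows that it can be smaller by an unbounded factor. We have not optimized constants, so (3) may be smaller at particular parameter values. Both bounds take $O(n)$ time to evaluate, and the parties can run whichever mechanism has the smaller one.

## V. Evaluation on Examples

All parties are active in these examples. The figures are calculations, not experiments.

**Identical budgets.** For a large integer $L$, take $h=d=L$, $\epsilon=1/L$, $\delta=e^{-L}$, $\Delta_j=1$ and $n\ge L^4$.

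| Method | Order of the error |
|---|---|
| Optimal Gaussian mechanism [1] | $nL^3$ |
| Shared Laplace noise in each coordinate [4] | $nL^3$ |
| Optimal local randomizers [5], [6] | $nL^3$ |
| Constant answer | $n^2\ge nL^4$ |
| **Algorithm 1** | $nL^2$ |
| **Lower bound for all protocols** | $nL^2$ |

Thus covered sampling gains a factor of order $\ln(1/\delta)$ over the best of these alternatives.

**A count with two budget levels.** Let $d=1$ and $\Delta_j=1$. Suppose $r$ parties have budget $\epsilon_0<1$ and the other $n-r\ge\kappa$ parties have budget $1$. Definition 2 gives

$$
R_*^2=\max\Big\{\kappa,\ \min\Big\{r^2,\ \frac{\min\{r,\kappa\}}{\epsilon_0^2}\Big\}\Big\}.
$$

This stays bounded as $\epsilon_0,\delta\to0$, while (3) tends to infinity.

## VI. Related Work

**Distributed noise.** Joint noise generation goes back to Dwork et al. [7], and splitting Laplace noise into Gamma shares is standard [4]. Harrison and Manurangsi [8] study divisible scalar noise for large $\epsilon$. For a common budget, Vithana et al. [9] optimize correlated Gaussian noise with linear decoders under collusion and dropouts. Ghazi et al. [10] bound the error of scalar sums on robust trust graphs for a common $\epsilon$. On a complete graph their upper and lower bounds both scale with $\kappa$.

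Covered sampling combines three existing ideas. The vector $W(y)$ is a Gaussian form of the half-space randomizer of Duchi, Jordan and Wainwright [5]; see also [6]. Hiding a report among input-independent ones is the privacy blanket of Balle et al. [11]. Our exponential variance is a continuous analogue of the negative binomial message counts in [12].

**Personalized budgets.** Omitting or down-weighting strict parties appears in Jorgensen et al. [13]. With a trusted curator, minimax results for heterogeneous budgets are given in [14] for sampled data and in [15] for worst-case data. Aliakbarpour et al. [16] treat the local model.

**Lower bounds.** Partitioning the parties is a classical method for private sums [17], [18]. Conditional independence given a transcript is used in [19]. Tying inputs together to obtain a factor $\ln(1/\delta)$ is due to Steinke and Ullman [20]. Our last step is the integration by parts behind the van Trees inequality [21], which has been applied to private federated estimation, for example in [22].

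To our knowledge, the order of the optimal error for general thresholds, dimensions and personalized budgets had not been determined.

## VII. Conclusions

For sum queries, the scale $R_*$ determines the minimax error of statistical TPMDP up to absolute constants. One secure sum attains it, after linear-time parameter selection. The lower bound does not cover $\epsilon_j>1$, larger $\delta_j$, or computationally secure protocols. Our constants are far apart, and we leave open both the sharp constant and vector queries that are not sums.

## Appendix A. Proofs for Section IV-B

*Proof of Lemma 1.* Write $C=\sqrt B\,Z$, with law $Q$, and let $Q_y$ be the law of $C+aW(y)$. Inequalities between laws are meant on every event.

The density of $W(y)$ is at most $2\psi$. Hence $Q_y$ is at most twice the law of $C+aZ'$, where $Z'$ is an independent standard Gaussian. The latter is the law of $\sqrt{B+a^2}\,Z$.

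Since $B$ is exponential with mean at least $a^2$, the density of $B+a^2$ is at most $e$ times that of $B$. Therefore $Q_y\le2eQ\le6Q$.

Put $\nu=\epsilon/7$. The law of $D(y)+C$ is $(1-\nu)Q+\nu Q_y$, which lies between $(1-\nu)Q$ and $(1+5\nu)Q$. As $\nu\le1/7$,

$$
\frac{1+5\nu}{1-\nu}\le1+7\nu\le e^\epsilon. \qquad ∎
$$

*Proof of Theorem 1.*

**The secure sum.** Each pair of parties shares a mask with law $\mathcal N(0,\sigma^2I)$, which one adds to its contribution and the other subtracts. One active party collects the masked values, adds them, and sends the sum to the other active parties.

Let $RV_A$ consist of the inputs of $A$ and its coins from steps 1 and 2. If $A$ has an active member, include $\sum_{i\notin A}X_i$ as well.

A coalition with no active member otherwise sees only its masks. For any other coalition, fix $i_0\notin A$. The simulator runs the summation with $X_{i_0}$ replaced by $\sum_{i\notin A}X_i$ and the other honest contributions replaced by zero. Shifting the mask between each honest $i$ and $i_0$ by $\pm X_i$ makes the two runs look identical to $A$. These shifts cost at most $\sum_i\mathbb E|X_i|/\sigma$ in total variation. This tends to zero uniformly in $x$ as $\sigma\to\infty$.

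**Privacy.** Fix $j\notin A$. If $A$ has no active member, $RV_A$ does not depend on $x_j$. This covers the case where $j$ is the only active party.

Otherwise only $\sum_{i\notin A}X_i$ depends on $x_j$, and it does so only through $D_j$. This sum contains at least $h$ noise shares. By divisibility it has three independent summands: a vector $\mathcal N(0,2\tau^2I)$, a vector of Laplace coordinates of scale $\tau$, and a cover of size $81\tau^2$. By post-processing, it suffices that $D_j$ be private alone or after adding one of them.

- If $j$ is relaxed and $\Lambda_j=d$, then $\sqrt d\,\Delta_j/\tau\le\epsilon_j$. The Laplace vector suffices.
- If $j$ is relaxed and $\Lambda_j<d$, then $2\tau^2>2\ln(1.25/\delta_j)M_j^2$. The Gaussian vector suffices.
- If $j$ is silent, $D_j$ is constant.
- If $j$ is a moderate sampler, then $a_j^2<77M_j^2<81\tau^2$. Lemma 1 applies with the shared cover.
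- If $j$ is a strict sampler, Lemma 1 applies with its own cover.

**Error.** The noise shares are centered, with total variance $nd\cdot85\tau^2/h=85R^2$.

By (2), a sampler has $\mathbb ED_j=\Delta_jy_j$. A moderate sampler has variance at most

$$
(\epsilon_j/7)\,a_j^2d\le11\epsilon_jM_j^2d=11\Delta_j^2/q_j .
$$

A strict sampler has variance at most $(11+77)M_j^2d=88\Delta_j^2/q_j$. For samplers, $\Delta_j^2/q_j=R^2\phi_j$.

A silent party contributes a bias of length at most $\Delta_j=R\phi_j$. Adding the variances and the squared total bias gives the claim. ∎

## Appendix B. Proof of Theorem 2(1)

The error bound follows from Theorem 1 and $\Phi(R_*)\le1$. It remains to compute $R_*$.

Each $\phi_j$ has its breakpoints among

$$
\sqrt{\kappa d}\,M_j,\qquad \sqrt{\kappa d\Lambda_j}\,M_j,\qquad d\Delta_j/\epsilon_j,\qquad d\Delta_j/\epsilon_j^2 .
$$

Between them it is zero or a constant multiple of $1/R$ or $1/R^2$.

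Maintain endpoints $\ell<R_*\le u$, starting from $0$ and $\infty$, and the multiset $\mathcal B$ of breakpoints in $(\ell,u)$. Store the total contribution of the parties with no breakpoint there as $\alpha/R+\beta/R^2$.

While $\mathcal B$ is nonempty, find its median $m$ by linear-time selection [23] and evaluate $\Phi(m)$. Set $u=m$ if $\Phi(m)\le1$, and $\ell=m$ otherwise. Then update $\mathcal B$, $\alpha$ and $\beta$. Each iteration costs $O(|\mathcal B|)$ and at least halves $\mathcal B$, so the total cost is $O(n)$.

When $\mathcal B$ is empty, $R_*=\min\{u,(\alpha+\sqrt{\alpha^2+4\beta})/2\}$. ∎

## Appendix C. Proof of Theorem 2(2)

Let the protocol have error $\rho^2<\infty$. Its actual views satisfy the privacy condition with parameters $(\epsilon_j,\delta_j')$, where $\delta_j'=\delta_j+4\gamma$. The hypothesis on $\delta_j$ gives

$$
e^{1+\Lambda_j/2}\,\delta_j\le e^{3/2}\sqrt{\delta_j}<5\epsilon_j/d .
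$$

So, for sufficiently small $\gamma$,

$$
\delta_j'\le0.54,\qquad d\,\delta_j'\le2\epsilon_j^2,\qquad d\,e^{1+\Lambda_j/2}\,\delta_j'\le5\epsilon_j. \tag{4}
$$

Fix $R<R_*$. All classes and all quantities $q_j,\phi_j,\tau$ below refer to this $R$. Let $p$ be an active party with the smallest $\phi_p$, and let $Y$ be its output. We have $\Phi(R)>1$, and $\phi_p=0$ if $p$ is the only active party. Therefore

$$
\sum_{j\ne p}\phi_j>\tfrac12. \tag{5}
$$

### A. Two Information Bounds

**Lemma 2.** Let $H_1,H_2,\dots$ be disjoint subsets of $[n]\setminus\{p\}$. Suppose the inputs $x_{H_b}$ are independent across $b$, and all other inputs are fixed. Let $V_b$ be the view of $[n]\setminus H_b$. Let $U_b$ be a bounded, centered, $\mathbb R^d$-valued function of $x_{H_b}$. Then

$$
\mathbb E\Big\langle Y,\sum_bU_b\Big\rangle\le\mathrm{sd}(Y)\Big(\sum_b\big\|\mathbb E[U_b\mid V_b]\big\|^2\Big)^{1/2}.
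$$

*Proof.* Let $T_b$ be the list of messages between $H_b$ and its complement. Let $\omega$ and $\omega'$ be the inputs and coins inside and outside $H_b$. They are independent. Each crossing message is a function of the earlier crossing messages and just one of $\omega,\omega'$. By induction on the messages, $\omega$ and $\omega'$ are independent given $T_b$.

The view $V_b$ is equivalent to $(\omega',T_b)$. Hence $\widehat U_b:=\mathbb E[U_b\mid V_b]$ is a function of $T_b$.

Let $b'\ne b$. The view $V_{b'}$ determines $T_b$, and $V_b$ determines $U_{b'}$. Therefore

$$
\mathbb E\langle\widehat U_b,\widehat U_{b'}\rangle=\mathbb E\langle\widehat U_b,U_{b'}\rangle=\mathbb E\langle U_b,U_{b'}\rangle=0 .
$$

Every $V_b$ determines $Y$, so the left side of the claim equals $\mathbb E\langle Y-\mathbb EY,\sum_b\widehat U_b\rangle$. Apply Cauchy–Schwarz. ∎

**Lemma 3.** Let $\xi\in\{\pm1\}^d$ have independent coordinates with means in $[-1/2,1/2]$, and put $\tilde\xi=\xi-\mathbb E\xi$. Let $V$ have conditional laws $P_\xi$ with $P_\xi\approx_{\epsilon,\delta}P_{\xi'}$ for all $\xi,\xi'$. Here $\epsilon$ may exceed $1$. Put $u=\mathbb E[\tilde\xi\mid V]$.

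- **(a)** $\|u\|^2\le48\big(\min\{\epsilon,\epsilon^2\}+d\delta\big)$.
- **(b)** If $\epsilon\le1$ and $\delta\le0.54$, then $\|u\|^2\le\frac56\|\tilde\xi\|^2$.

*Proof.* (a) Let $P$ be the marginal law of $V$, and put $L_\xi=dP_\xi/dP$. Let $L'_\xi$ be $L_\xi$ clipped to $[e^{-\epsilon},e^\epsilon]$. Since $P_\xi\approx_{\epsilon,\delta}P$, clipping at each end changes $L_\xi$ by at most $\delta$ in $L^1(P)$.

Write $\mathbb E_\xi$ for averaging over the prior with the value of $V$ held fixed. Then $\mathbb E_\xi L_\xi=1$, and $u=u'+u''$ with

$$
u'=\mathbb E_\xi[\tilde\xi L'_\xi],\qquad u''=\mathbb E_\xi[\tilde\xi(L_\xi-L'_\xi)].
$$

The variable $r=\mathbb E_\xi|L_\xi-L'_\xi|$ satisfies $r\le\mathbb E_\xi|L_\xi-1|\le2$ and $\mathbb E_Pr\le2\delta$. As $|u''|\le2\sqrt d\,r$, we get $\|u''\|^2\le16d\delta$.

Suppose $\epsilon\le1$. The coordinates of $\tilde\xi$ are centered and orthogonal, with variances at most $1$. Bessel's inequality gives $|u'|^2\le\mathbb E_\xi(L'_\xi-1)^2\le4\epsilon^2$.

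Suppose $\epsilon>1$, and fix a unit vector $v$. Hoeffding's inequality gives $\Pr[\langle v,\tilde\xi\rangle>z]\le e^{-z^2/2}$ for $z\ge0$. Also $\mathbb E_\xi L'_\xi\le2$ and $L'_\xi\le e^\epsilon$. Splitting $\langle v,\tilde\xi\rangle$ at $\sqrt{2\epsilon}$ gives

$$
\langle v,u'\rangle\le2\sqrt{2\epsilon}+e^\epsilon\int_{\sqrt{2\epsilon}}^\infty e^{-z^2/2}\,dz\le2\sqrt{2\epsilon}+2 .
$$

So $|u'|^2\le24\epsilon$. In both cases (a) follows from $\|u\|^2\le2\|u'\|^2+2\|u''\|^2$.

(b) Fix a coordinate $i$ and put $w=\Pr[\xi_i=1]$. Let $p_\pm$ be the densities of $V$ given $\xi_i=\pm1$. Then

$$
\mathbb E\,\mathrm{Var}(\xi_i\mid V)=4w(1-w)\int\frac{p_+p_-}{wp_++(1-w)p_-}\ \ge\ \mathrm{Var}(\xi_i)\int\min\{p_+,p_-\}.
$$

Privacy on the event $\{p_+>p_-\}$ shows that the last integral is at least $e^{-\epsilon}(1-\delta)>1/6$. Sum over $i$ and use the law of total variance. ∎

### B. Choice of Blocks and Groups

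For a party that is not relaxed, put $\theta_j=\min\{1,\Delta_j/(q_jR)\}$. Then

$$
\phi_j=\frac{\theta_j\Delta_j}R,\qquad \theta_j^2q_j\le\phi_j,\qquad \theta_j>\kappa^{-1/2},\qquad q_j\le\kappa\phi_j. \tag{6}
$$

The first two relations are immediate. For the third, note that $\kappa>1$, that $\Delta_j/q_j\ge dM_j$, and that $R^2<\kappa d\Lambda_jM_j^2\le\kappa d^2M_j^2$. The fourth follows from the second and third.

**Lemma 4.** Let $\eta=1/2000$. There exist disjoint blocks $H_b\subseteq[n]\setminus\{p\}$ of size at least $h$, *cores* $C_b\subseteq H_b$ containing no relaxed party, numbers $\lambda_b\in(0,1]$, and a partition of each core into *groups*, with these properties.

- **(a)** $\theta_j/2\le\lambda_b\le\theta_j$ for $j\in C_b$, and $\Phi_0:=\sum_b\phi(C_b)\ge\eta$.
- **(b)** Each core is a singleton or satisfies $q(C_b)\le4\eta$.
- **(c)** Each group $g$ is a singleton, or consists of moderate parties and has $\epsilon(g)\le1+\Lambda_j/2$ for all $j\in g$.
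- **(d)** $\lambda_b\sum_{g\subseteq C_b}\sqrt{q(g)}\le6\sqrt{\phi(C_b)}$, where the sum runs over the groups of $C_b$.

*Proof.* Let $k=\lfloor(n-1)/h\rfloor$. Then $k\ge1$ and $\kappa\le k+1\le2k$. It suffices to find at most $k$ disjoint cores of size at most $\lfloor(n-1)/k\rfloor$. They can then be padded to disjoint blocks of that size, which is at least $h$.

Call $j\ne p$ *large* if $\phi_j>\eta/k$. Suppose the large parties have total $\phi$-mass at least $1/4$. Take $k$ of them, or all if there are fewer, as singleton cores with $\lambda_b=\theta_j$. All four properties follow from (6).

Otherwise, by (5), the parties $j\ne p$ with $0<\phi_j\le\eta/k$ have mass greater than $1/4$. We use only these.

**Cores.** Sort the parties into ranges $\theta_j\in(2^{-l-1},2^{-l}]$, $l\ge0$. By (6), a nonempty range has $4^l<\kappa\le2k$, so at most $k$ ranges are nonempty.

Cut each range greedily into sets of mass in $(\eta/k,2\eta/k]$, discarding mass at most $\eta/k$ per range. This yields at least $(1/4-\eta)k/(2\eta)\ge2k$ disjoint sets. Take the $k$ sets with the fewest members as cores. Each has at most $(n-1)/k$ members.

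Put $\lambda_b=\min_{j\in C_b}\theta_j$. Then (a) holds. Property (b) holds because

$$
q(C_b)\le\kappa\,\phi(C_b)\le4\eta. \tag{7}
$$

**Groups.** Fix a core. Make each strict party a singleton group.

For a moderate party put $s_j=\tau^2/M_j^2\in[1,\Lambda_j)$. List the moderate parties in nondecreasing order of $s_j$, and cut the list into consecutive groups $g_1,\dots,g_r$ as follows. Write $s_g$ for the value $s_j$ of the first member of $g$, and close $g$ as soon as $\epsilon(g)\ge s_g/2$.

Every such group has $\epsilon(g)\le1+s_g/2\le3s_g/2$, and the first inequality gives (c). Every group except possibly $g_r$ has $\epsilon(g)\ge s_g/2$.

**Property (d).** Call $g_i$ *regular* if $i<r$ and $s_{g_{i+1}}\le4s_{g_i}$. The members of a regular group $g$ have $s_j\le8\epsilon(g)$. Since $\epsilon_j/\sqrt{s_j}=\Delta_j/\tau$,

$$
\sqrt{q(g)}=\sum_{j\in g}\frac{\epsilon_j}{\sqrt{d\,\epsilon(g)}}\le\frac{\sqrt8\,\Delta(g)}{\tau\sqrt d}=\frac{\sqrt{8\kappa}\,\Delta(g)}R .
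$$

The same bound holds for a strict singleton, because then $\epsilon_j<\Delta_j/\tau$. By (6) and (7), these two kinds of groups contribute at most

$$
\sqrt{8\kappa}\,\phi(C_b)\le\sqrt{32\eta\,\phi(C_b)}\le\sqrt{\phi(C_b)}
$$

to the left side of (d).

Along the non-regular groups other than $g_r$, the values $s_g$ grow by a factor greater than $4$ at each step. If $g^*$ is the last of them, the sum of $\sqrt{\epsilon(g)}$ over these groups is at most

$$
2\sqrt{3s_{g^*}/2}\le2\sqrt{3\,\epsilon(g^*)} .
$$

Together with $g_r$, they contribute at most $(2\sqrt3+1)\lambda_b\sqrt{q(C_b)}$. By (6), this is at most $5\sqrt{\phi(C_b)}$. ∎

### C. Completion of the Proof

**The input distribution.** Fix $\mu\in[-1/2,1/2]^d$. Independently for each group $g\subseteq C_b$, draw $\xi_g\in\{\pm1\}^d$ with independent coordinates and mean $\lambda_b\mu$. Give every member of $g$ the input $\xi_g/(2\sqrt d)$. Fix all other inputs. Put

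$$
\tilde\xi_g=\xi_g-\lambda_b\mu,\qquad u_g=\mathbb E[\tilde\xi_g\mid V_b].
$$

The complement of $H_b$ has at most $t$ members, so $V_b$ is private for every party in $H_b$. For a singleton group, Lemma 3(a) and (4) give $\|u_g\|^2\le144\epsilon_j^2\le144\,d\,q_j$. For any other group, Lemma 4(c), group privacy and (4) give privacy parameters $(\epsilon(g),5\epsilon(g)/d)$. In both cases,

$$
\|u_g\|^2\le288\,d\,q(g). \tag{8}
$$

**Step 1: $\mathrm{sd}(Y)\le23\rho$.** The centered query is $\sum_bF_b$, where

$$
F_b=\frac1{2\sqrt d}\sum_{g\subseteq C_b}\Delta(g)\,\tilde\xi_g .
$$

We claim that $\|\mathbb E[F_b\mid V_b]\|^2\le\frac56\|F_b\|^2$. For a singleton core this is Lemma 3(b). For any other core, $\|F_b\|^2\ge\frac3{16}\sum_g\Delta(g)^2$. Cauchy–Schwarz, (8) and Lemma 4(b) then give

$$
\|\mathbb E[F_b\mid V_b]\|^2\le72\,q(C_b)\sum_g\Delta(g)^2\le1536\,\eta\,\|F_b\|^2\le\tfrac56\|F_b\|^2 .
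$$

Put $\sigma=\mathrm{sd}(F)$, so that $\sigma^2=\sum_b\|F_b\|^2$. Since $\|Y-F\|\le\rho$, we have $\mathrm{sd}(Y)\le\sigma+\rho$. Lemma 2 gives

$$
\sigma^2-\rho\sigma\le\mathbb E\langle Y,F-\mathbb EF\rangle\le(\sigma+\rho)\sqrt{5/6}\;\sigma .
$$

Hence $\sigma\le22\rho$ and $\mathrm{sd}(Y)\le23\rho$.

**Step 2: the mean output changes slowly with $\mu$.** The function $m(\mu)=\mathbb E_\mu Y$ is a polynomial in $\mu$. Differentiating the input probabilities gives $\operatorname{div}m=\mathbb E_\mu\langle Y,\sum_bS_b\rangle$, where

$$
(S_b)_i=\frac{\lambda_b}{1-\lambda_b^2\mu_i^2}\sum_{g\subseteq C_b}(\tilde\xi_g)_i .
$$

By (8) and Lemma 4(d),

$$
\|\mathbb E[S_b\mid V_b]\|\le\tfrac43\,\lambda_b\sum_g\|u_g\|\le136\sqrt{d\,\phi(C_b)} .
$$

Lemma 2 and Step 1 now show that, for every $\mu$,

$$
\operatorname{div}m(\mu)\le3128\,\rho\sqrt{d\,\Phi_0}. \tag{9}
$$

**Step 3: comparison with the true mean.** By (6) and Lemma 4(a),

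$$
\operatorname{div}\mathbb E_\mu F=\frac{\sqrt d}2\sum_b\lambda_b\Delta(C_b)\ge\frac{\sqrt d\,R\,\Phi_0}4. \tag{10}
$$

The bias $\beta(\mu)=m(\mu)-\mathbb E_\mu F$ has length at most $\rho$. Average over $\mu$ with the density $w(\mu)=\prod_i2\cos^2(\pi\mu_i)$. This density vanishes on the boundary of the cube and satisfies $\int|\nabla\ln w|^2\,w=4\pi^2d$. Integration by parts and Cauchy–Schwarz give

$$
\Big|\int(\operatorname{div}\beta)\,w\Big|=\Big|\int\langle\beta,\nabla\ln w\rangle\,w\Big|\le2\pi\rho\sqrt d. \tag{11}
$$

Combining (9), (10) and (11),

$$
\rho\ge\frac{R\,\Phi_0}{4\big(3128\sqrt{\Phi_0}+2\pi\big)} .
$$

The right side increases with $\Phi_0$, and $\Phi_0\ge\eta$. So $\rho$ is at least an absolute constant times $R$. Letting $R\uparrow R_*$ completes the proof. ∎
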